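# Self-Stabilization of the Subgradient Gliding Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient gliding method of Zhu, Zhang and Xia is defined for convex functions without boundary subgradients, but its error bounds are useful only if the subgradients along the run grow slowly. We ask whether gliding enforces this by itself, with no normalization or clipping. We show that it does, if the gliding step size stays away from 0 and 1. For every convex function and every choice of positive subgradient step sizes, the subgradient norms have a bounded subsequence. If the function is Lipschitz near each point where it has a subgradient, and the step sizes vanish, the whole sequence is bounded. This covers every function that has no boundary subgradients, however fast it blows up. The rates $\mathcal O(1/\sqrt t)$ for convex and $\mathcal O(1/t)$ for strongly convex objectives then hold without a growth condition, and they hold in probability for sampled finite sums. Two constructions show the limits of the result. One exceptional boundary point can make the method fail with probability arbitrarily close to one, and convergence can take exponentially many iterations in the dimension.

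## 1 Introduction

Consider the problem
$$f^*=f(x^*)=\min_{x\in\mathcal X}f(x),$$
where $\mathcal X\subset\mathbb R^n$ is compact and convex, has diameter $D$, and contains a closed ball $B(u,r)$. Put $\kappa=D/r\ge2$. Lower-dimensional sets are treated inside their affine hull. The function $f$ is closed and convex, finite on $\operatorname{int}\mathcal X$, and equal to $+\infty$ outside $\mathcal X$.

From $x_1\in\operatorname{int}\mathcal X$, the subgradient gliding method (SGM) of Zhu, Zhang and Xia [1] computes
$$z_{s+1}=P_{\mathcal X}(x_s-\alpha_sg_s),\qquad x_{s+1}=(1-\beta_s)x_s+\beta_sz_{s+1},\qquad g_s\in\partial f(x_s).$$
Here $P_{\mathcal X}$ is the Euclidean projection, $\alpha_s>0$ is the subgradient step size, and $\beta_s\in(0,1)$ is the gliding step size. Every iterate is interior, so $g_s$ always exists.

### 1.1 Recent Advances on Non-Lipschitz Subgradient Methods

Let $\Gamma_t=\max_{s\le t}\|g_s\|$ and $\bar x_t=\sum_{s\le t}w_sx_s/\sum_{s\le t}w_s$. Assume $\mathcal X\subset B(x^*,R)$ and $0<c\le\beta_s<1$. Theorems 3.1, 3.3 and 4.1 of [1] give the following three bounds. For predetermined step sizes,
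$$\alpha_s=\frac{\lambda}{\sqrt s},\quad w_s=\beta_s:\qquad f(\bar x_t)-f^*\le\frac1{c\sqrt t}\Big(\frac{R^2}{2\lambda}+\lambda\Gamma_t^2\Big).\tag{1}$$
For the adaptive family of [2], with $a\in[0,1]$,
$$\alpha_s=\frac{R}{s^{a/2}\max_{j\le s}\|g_j\|j^{(1-a)/2}},\quad w_s=\beta_s:\qquad f(\bar x_t)-f^*\le\frac{3R\Gamma_t}{2c\sqrt t}.\tag{2}$$
For $\mu$-strongly convex $f$,
$$\alpha_s\beta_s=\frac2{\mu(s+1)},\quad w_s=s:\qquad f(\bar x_t)-f^*\le\frac{2\Gamma_t^2}{c\mu(t+1)}.\tag{3}$$

Other work takes one of two routes. The first keeps predetermined step sizes and restricts growth. Grimmer [3] allows $\|g\|^2\le C_0+C_1(f-f^*)$, and Kovalev [4] allows $\|g\|\le C_0+C_1(f-f^*)$, both with stochastic versions. On a compact set, either condition still forces $f$ to be Lipschitz.

The second route adds a safeguard to the algorithm. Examples are normalized steps [3, 5], radial transformations [6], a mirror map matched to $f$ [7], truncated models [8], and reinitialization in a compact set [9].

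### 1.2 The Remaining Assumption in SGM

The bounds (1)–(3) tend to zero only if $\Gamma_t$ grows slowly. In [1] this is a hypothesis on the run, and convergence is proved without it for one planar example.

There is reason to doubt the hypothesis. Under (1) or (3), a large subgradient sends $z_{s+1}$ to the far side of $\mathcal X$. The distance from the iterates to the boundary can shrink geometrically, while $\alpha_s$ shrinks only polynomially. This leads to our question.

> Can SGM keep bouncing along the boundary, or does the gliding step alone keep the subgradients bounded?

The answer uses two conditions.

**(A1)** There is $c\in(0,\frac12]$ such that $c\le\beta_s\le1-c$ for all $s$.

**(A2)** For each $x\in\mathcal X$, either $\partial f(x)=\emptyset$, or $f$ is Lipschitz on $\mathcal X\cap B(x,\rho)$ for some $\rho>0$.

Every constant gliding step size satisfies (A1). Condition (A2) is automatic at interior points, and it says nothing about the rate of blow-up. It holds whenever $f$ has no boundary subgradients.

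More generally, (A2) holds for the restriction to $\mathcal X$ of an essentially smooth convex function plus a finite convex function on $\mathbb R^n$, by [10, Theorems 23.8 and 26.1]. In particular, it holds for logarithmic barriers and for Examples 1 and 3 of [1], on which the projected subgradient method is proved there to fail.

### 1.3 Our Contributions: Self-Stabilization

*Recurrence for every convex function:* Under (A1) alone, $\liminf_s\|g_s\|<\infty$ for all positive step sizes (Section 3). The main step is a geometric lemma: a gliding sequence cannot make $2n$ long steps while its directions remain almost normal to $\mathcal X$.

*Convergence without growth conditions:* Under (A1) and (A2), the subgradients are bounded for each of the rules (1)–(3), so the corresponding rates hold (Section 4). Boundedness also holds almost surely for stochastic SGM on finite sums (Section 5).

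*Limits of self-stabilization:* The conclusion can fail if (A2) is violated at one point, or if $\beta_s\to1$. The constants must be exponential in $n$, and the exponent in the geometric lemma is optimal up to a logarithmic factor (Sections 2 and 6).

We borrow two standard devices. The determinant count at the end of Lemma 3.2 is the one used for the eluder dimension of linear functions [11]. The comparison with a proximal sequence in Lemma 4.1 comes from the theory of monotone evolution equations; see [12].

## 2 Worst-Case Behavior of SGM

We first show that well-defined iterates need not converge. The function below is a one-sided variant of Example 2 of [1], which was inspired by [6].

**Theorem 2.1** (Failure caused by one point). *For each $\varepsilon>0$ there are a rectangle $\mathcal X$ and a convex function $f$, violating (A2) at exactly one point, with the following property. Run SGM from a uniformly random $x_1$, with $\beta_s=\frac12$ and $\alpha_s=\lambda/\sqrt s$ for any sufficiently small $\lambda>0$. With probability at least $1-\varepsilon$, every convex combination $x$ of the iterates satisfies $f(x)\ge f^*+\frac12$.*

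*Proof.* Let $B\ge19$, $\lambda\le\frac13$ and $\mathcal X=[0,1]\times[-B,1]$. Let $f$ be the closure of
$$f(a,b)=a+\frac{\max\{b,0\}^2}{a}-3b .$$
This function is locally Lipschitz where $a>0$ or $b<0$, and infinite where $a=0<b$. So (A2) can fail only at the origin, where $(1,-3)$ is a subgradient and $f$ is not locally Lipschitz. Also $f(a,b)\ge-\max\{b,0\}$ and $f^*=f(1,1)=-1$. Writing $x_s=(a_s,b_s)$, it suffices to show that $b_s\le\frac12$ for all $s$.

If $b_s\le0$, then
$$a_{s+1}=\max\{a_s-\alpha_s/2,\ a_s/2\},\qquad b_{s+1}=b_s+\tfrac32\alpha_s .$$
If $\rho=b_s/a_s\ge B/\alpha_s$, then $g_s=(1-\rho^2,2\rho-3)$ and $z_{s+1}=(1,-B)$. In that case $b_{s+1}=(b_s-B)/2\le-9$.

Follow the iterates from a time with $b_s\le-9$ to the next time $t$ with $b_t>0$. While $a_s>\alpha_s$, the first coordinate loses one third of what the second gains. Hence $a_s\le\alpha_s$ occurs while $b_s<-6$. From then on $a_s$ is halved at each step, because $\alpha_{s+1}\ge\alpha_s/2$. The number $N$ of these halvings satisfies
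$$6\le\tfrac32\lambda\sum_{s=t-N}^{t-1}s^{-1/2}\le\frac{3\lambda N}{\sqrt{t-1}},$$
so $N\ge\sqrt t/\lambda$. Therefore $b_t/a_t\ge B/\alpha_t$ unless
$$b_t<\epsilon_t:=\frac{B\sqrt t}{\lambda}\,2^{-\sqrt t/\lambda}.$$

For $b_1\in(-B,-9]$, define $\hat b_1=b_1$ and
$$\hat b_{s+1}=\begin{cases}\hat b_s+\frac32\alpha_s,&\hat b_s\le0,\\ (\hat b_s-B)/2,&\hat b_s>0.\end{cases}$$
Call the second case a reset. Clearly $\hat b_s\le\frac12$ for all $s$. We have shown that $b_s=\hat b_s$ for all $s$, unless $0<\hat b_t<\epsilon_t$ for some $t$.

Consider the values of $b_1$ that give exactly $k$ resets before time $t$. On this set the map $b_1\mapsto\hat b_t$ is piecewise affine with slope $2^{-k}$. It is also injective, by induction on $t$. Indeed, take two such values. If both or neither are reset at time $t-1$, the induction hypothesis applies. Otherwise one has $\hat b_t\le-B/2+\frac34\alpha_{t-2}$. The other was reset earlier, so it has $\hat b_t>-B/2+\frac32\alpha_{t-1}$, which is larger.

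Each reset follows a gain of at least 9, so $k\le\lambda\sqrt t$. The exceptional values of $b_1$ therefore have measure at most
$$\sum_{t\ge1}2^{1+\lambda\sqrt t}\epsilon_t,$$
which tends to $0$ as $\lambda\to0$. The required event has probability at least $\frac{B-9}{B+1}-o(1)$, and it remains to take $B$ large. ∎

When (A2) holds, the bouncing will turn out to stop. The next theorem shows that this may take a long time.

**Theorem 2.2** (Exponential delay). *On the probability simplex in $\mathbb R^n$, let*
$$f(x)=-\sum_{i=1}^n\log x(i)-2n\,x(1),$$
*which is 1-strongly convex and satisfies (A2). Run SGM with rule (3), $\mu=1$ and $\beta_s=\frac12$, from a uniformly random $x_1$. With probability tending to one as $n\to\infty$, every interval $W\subset\{1,\dots,2^{n-2}\}$ of at least $n$ indices satisfies*
$$f\Big(\frac{\sum_{s\in W}s\,x_s}{\sum_{s\in W}s}\Big)-f^*\ge\frac n4 .$$

*Proof.* Let $\xi_1<\dots<\xi_n$ be the sorted coordinates of $x_1$. We first show that, with probability tending to one,
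$$\xi_n\le\tfrac12,\qquad 2^{k-1}\big(\xi_k^{-1}-\xi_{k+1}^{-1}\big)\ge4n\quad(1\le k<n).\tag{4}$$
The first inequality fails with probability at most $n2^{1-n}$.

For the second, write $\xi_k=E_k/S$, where $E_1<\dots<E_n$ are the order statistics of independent standard exponentials and $S$ is their sum. The gap $E_{k+1}-E_k$ is exponential with rate $n-k$, and $\mathbb EE_{k+1}\le\frac{k+1}{n-k}\le\frac{(k+1)^2}{n}$. Hence each of the events
$$E_{k+1}>n^{-3/4}(k+1)^4,\qquad E_{k+1}-E_k<n^{-5/4}(k+1)^{-2}$$
has probability at most $n^{-1/4}(k+1)^{-2}$. With probability tending to one, none of them occurs and $S\ge n/2$. Then $\xi_k^{-1}-\xi_{k+1}^{-1}\ge\frac12n^{5/4}(k+1)^{-10}$, which gives (4) for large $n$.

The projection of a vector $y$ is the vertex $e_i$ if $y(i)-y(j)\ge1$ for all $j\ne i$. Since $\alpha_s=4/(s+1)$, we have $z_{s+1}=e_i$ whenever
$$x_s(i)^{-1}-x_s(j)^{-1}\ge2n+\tfrac{s+1}2\qquad\text{for all }j\ne i.\tag{5}$$
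We claim that for $s\le2^{n-2}$, condition (5) holds and selects the vertices cyclically, in increasing order of the initial coordinates. We argue by induction on $s$.

For $s\le n$, the coordinates not yet selected are $2^{1-s}\xi_k$ with $k\ge s$, and the others are at least $2^{1-s}$. So (4) implies (5).

For $s>n$, let $i$ be the index selected at time $s-n$. It was then the smallest coordinate, so $x_s(i)\le2^{-n}(1+1/n)$. All other coordinates are at least $2^{1-n}$. The left side of (5) is thus at least $2^{n-2}$, which suffices for large $n$. This proves the claim.

The value $x_s(1)$ at the start of $W$ contributes at most 2 to $\sum_{s\in W}x_s(1)$, and each later selection of $e_1$ contributes at most 1. So this sum is at most $3+|W|/n$. The normalized weights are at most $2/|W|$, so the weighted average has first coordinate at most $8/n$. Its objective value is therefore at least $n\log n-16$.

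The point with $x(1)=\frac12$ and equal remaining coordinates shows that $f^*\le n\log(2n)-n$. The gap is at least $(1-\log2)n-16$, which exceeds $n/4$ for large $n$. ∎

**Remark 2.1.** The conditions of [1] allow $\beta_s\to1$, which also permits failure. Take $f(x)=x-\sqrt{1-x^2}$ on $[-1,1]$, rule (3) with $\mu=1$, and $1-\beta_s=\frac1{16(s+2)^2}$. Suppose $1-|x_s|\le\frac1{8(s+1)^2}$. Then $g_s$ has the sign of $x_s$ and $|g_s|\ge s+1$. So $z_{s+1}=-\operatorname{sign}x_s$, and the same inequality holds at $s+1$. From $|x_1|\ge31/32$, the iterates approach the two endpoints alternately, although $x^*=-1/\sqrt2$.

## 3 Recurrence of SGM for General Convex Function

This section assumes (A1) only. To cover the stochastic case as well, we study *gliding sequences*
$$z_{s+1}=P_{\mathcal X}(x_s-v_s),\qquad x_{s+1}=(1-\beta_s)x_s+\beta_sz_{s+1},$$
with arbitrary vectors $v_s$. By convexity of the squared norm and nonexpansiveness of the projection,
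$$\|x_{s+1}-y\|^2\le\|x_s-y\|^2-2\beta_s\langle v_s,x_s-y\rangle+\beta_s\|v_s\|^2\qquad(y\in\mathcal X).\tag{6}$$

We call step $s$ *$\delta$-normal with error $e_s\ge0$* if
$$\langle v_s,y-x_s\rangle\le\delta\|v_s\|+e_s\qquad\text{for all }y\in\mathcal X.\tag{7}$$
Suppose in addition that $B(y,\rho)\subset\mathcal X$, $\delta\le\rho/4$ and $\|v_s\|\le\rho$. Maximizing the left side of (7) over this ball gives $\langle v_s,x_s-y\rangle\ge\frac34\rho\|v_s\|-e_s$. Then (6) yields
$$\|x_{s+1}-y\|^2\le\|x_s-y\|^2-\tfrac\rho2\beta_s\|v_s\|+2e_s.\tag{8}$$

Large subgradients produce steps of this kind.

**Lemma 3.1.** *For $0<\delta\le D$, let $M(\delta)>0$ be an upper bound for $f-f^*$ on the compact set $u+(1-\delta/D)(\mathcal X-u)\subset\operatorname{int}\mathcal X$. Then*
$$\langle g,y-x\rangle\le\delta\|g\|+M(\delta)\qquad\text{for all }g\in\partial f(x),\ y\in\mathcal X .$$
*In particular, an SGM step with $\|g_s\|\ge2M(\delta/2)/\delta$ is $\delta$-normal with error zero.*

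*Proof.* The point $y'=u+(1-\delta/D)(y-u)$ satisfies $\|y-y'\|\le\delta$ and $\langle g,y'-x\rangle\le f(y')-f(x)\le M(\delta)$. For the last assertion, apply the inequality with $\delta/2$. ∎

The next lemma is the core of the paper. The idea is that each long step places the iterate well inside a segment of $\mathcal X$. Later almost normal directions must be nearly orthogonal to that segment, so each long step uses up a dimension. The difficulty is that arbitrarily many shorter steps may intervene. We handle them with a decreasing sequence of thresholds.

Define
$$q=\frac{c}{100\,\kappa^5\sqrt n},\qquad\delta_0=rq^{2n},\qquad\Lambda=\frac{7n\kappa D}{c}.$$

**Lemma 3.2** (Few long steps). *Let $0<\tau\le r$ and $\delta=\tau q^{2n}$. Suppose that all steps in an interval $I$ of indices are $\delta$-normal, with $\sum_{s\in I}e_s\le\delta^2$. Then fewer than $2n$ indices $s\in I$ have $\|v_s\|\ge\tau$. If $\tau=r$, then moreover*
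$$\sum_{s\in I}\min\{\|v_s\|,r\}\le\Lambda.\tag{9}$$

*Proof.* Suppose there are $2n$ such indices. For $k=1,\dots,2n$, put $\tau_k=\tau q^{k-1}$, so that $\delta\le q\tau_k$. Let $s_1$ be the first index of $I$ with $\|v_s\|\ge\tau_1$. Let $s_k$ be the first index after $s_{k-1}$ with $\|v_s\|\ge\tau_k$. By induction, $s_k$ exists and is no later than the $k$th index with $\|v_s\|\ge\tau$. Set
$$\nu_k=\frac{v_{s_k}}{\|v_{s_k}\|},\qquad\ell_k=\min\{\|v_{s_k}\|,D\},\qquad\omega_k=\frac{z_{s_k+1}-x_{s_k}}{\ell_k}.$$
Then $\ell_k\ge\tau_k$ and $\|\omega_k\|\le1$. Since $e_{s_k}\le\delta^2\le\delta\|v_{s_k}\|$, we have
$$\langle\nu_k,y-x_{s_k}\rangle\le2\delta\qquad(y\in\mathcal X).\tag{10}$$

*Step 1: the intervening steps move the iterate little.* For $k\ge2$, put $x'=x_{s_{k-1}+1}$ and $y=x'+(\tau_k/r)(u-x')$. Then $B(y,\tau_k)\subset\mathcal X$ and $\|x'-y\|\le\kappa\tau_k$. Inequality (8) applies with $\rho=\tau_k$ for $s_{k-1}<s<s_k$. It gives $\|x_{s_k}-y\|^2\le\kappa^2\tau_k^2+2\delta^2$, and hence
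$$\|x_{s_k}-x_{s_{k-1}+1}\|\le3\kappa\tau_k.\tag{11}$$

*Step 2: $|\langle\nu_k,\omega_k\rangle|\ge\gamma$, where $\gamma=1/(2\kappa^2)$.* The point $z_{s_k+1}$ minimizes
$$\langle\nu_k,y-x_{s_k}\rangle+\frac{\|y-x_{s_k}\|^2}{2\|v_{s_k}\|}$$
over $y\in\mathcal X$. Let $y_0=u-r\nu_k$. Applying (10) at $u+r\nu_k$ gives $\langle\nu_k,y_0-x_{s_k}\rangle\le2\delta-2r\le-r$. Compare the minimizer with $x_{s_k}+\theta(y_0-x_{s_k})$, where $\theta=\ell_kr/D^2\le1$. This gives
$$\ell_k\langle\nu_k,\omega_k\rangle\le-\theta r+\frac{\theta^2D^2}{2\ell_k}=-\gamma\ell_k .$$

*Step 3: $|\langle\nu_k,\omega_j\rangle|\le\epsilon$ for $j<k$, where $\epsilon=4\kappa q/c\le1$.* Fix $k$ and let $\psi(x)=\max_{y\in\mathcal X}\langle\nu_k,y-x\rangle$. This function is affine, 1-Lipschitz and nonnegative on $\mathcal X$. By (10), $\psi(x_{s_k})\le\kappa\tau_k$.

Suppose $\psi(x_{s_{j+1}})\le\kappa\tau_{j+1}$. By (11), $\psi(x_{s_j+1})\le4\kappa q\tau_j$. By (A1), the point $x_{s_j+1}$ is a convex combination of $x_{s_j}$ and $z_{s_j+1}$ with both weights at least $c$. Therefore
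$$\psi(x_{s_j}),\ \psi(z_{s_j+1})\in[0,\epsilon\tau_j].$$
In particular $\psi(x_{s_j})\le\kappa\tau_j$, so backward induction gives this inclusion for all $j<k$. Subtracting the two values gives $\ell_j|\langle\nu_k,\omega_j\rangle|\le\epsilon\tau_j\le\epsilon\ell_j$.

*Step 4: a determinant count.* Put $E=n\epsilon^2=1/(625\kappa^8)$ and
$$A_k=2E\,\mathrm{Id}+\sum_{j\le k}\omega_j\omega_j^T.$$
Step 3 gives $\nu_k^TA_{k-1}\nu_k\le4E$. By Step 2 and the Cauchy–Schwarz inequality,
$$\frac{\det A_k}{\det A_{k-1}}=1+\omega_k^TA_{k-1}^{-1}\omega_k\ge\frac{\gamma^2}{4E}.$$
On the other hand, $\det A_{2n}\le(\operatorname{tr}A_{2n}/n)^n\le(2E+2)^n$. Thus
$$\Big(\frac{\gamma^2}{4E}\Big)^{2n}\le\frac{\det A_{2n}}{\det A_0}\le\Big(\frac2E\Big)^n .$$
This means $E\ge\gamma^4/32=1/(512\kappa^8)$, a contradiction.

Finally, let $\tau=r$. Each step with $\|v_s\|\ge r$ increases $\|x_s-u\|^2$ by at most $D^2$. For the other steps, use (8) with the ball $B(u,r)$. Summing gives
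$$\frac{cr}2\sum_{s\in I:\ \|v_s\|<r}\|v_s\|\le2nD^2+2\delta^2\le3nD^2 .$$
The long steps contribute at most $2nr$ to the sum in (9), and (9) follows. ∎

Put $L_0=2M(\delta_0/2)/\delta_0$. This constant depends only on $f$, $\mathcal X$ and $c$.

**Theorem 3.1** (Recurrence). *Suppose that (A1) holds. For every convex $f$, every interior $x_1$ and all positive step sizes $\alpha_s$, SGM has the following properties.*

*(1) If an interval $I$ satisfies $\sum_{s\in I}\min\{\alpha_sL_0,r\}>\Lambda$, then $\|g_s\|\le L_0$ for some $s\in I$.*

*(2) $\liminf_{s\to\infty}\|g_s\|<\infty$.*

*Proof.* If $\|g_s\|>L_0$ throughout $I$, then every step in $I$ is $\delta_0$-normal with error zero. So (9) proves part (1).

For part (2), suppose $\|g_s\|\to\infty$. For every $\delta>0$, all late steps are then $\delta$-normal with error zero. Lemma 3.2, applied for every $\tau$, shows that $v_s=\alpha_sg_s\to0$. By (8), the distance $\|x_s-y\|$ is eventually nonincreasing for each interior point $y$.

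Any two cluster points of $(x_s)$ are thus equidistant from every interior point, so they coincide. Hence $x_s\to x_\infty$. Subgradients are locally bounded in the interior, so $x_\infty$ lies on the boundary and differs from every $x_s$.

Let $d$ be a cluster point of the unit vectors $d_s=(x_s-x_\infty)/\|x_s-x_\infty\|$. For interior $y$ and large $s$ we have $\|x_\infty-y\|\le\|x_s-y\|$, that is,
$$2\langle d_s,y-x_\infty\rangle\le\|x_s-x_\infty\|.$$
Therefore $\langle d,y-x_\infty\rangle\le0$ for all interior $y$. Taking $y=x_s$ gives $\langle d,d_s\rangle\le0$ for all $s$, which contradicts the choice of $d$. ∎

## 4 Boundedness and Convergence of SGM

Recurrence alone does not give convergence, as Theorem 2.1 shows. We now prove that under (A2), a sufficiently late return is permanent.

For $L>0$, let
$$K_L=\{x:\ \partial f(x)\text{ contains a vector of norm at most }L\}.$$
This set is compact because $\partial f$ has a closed graph. By (A2) and a finite covering of $K_L$, there are $\eta>0$ and $L'\ge L$ such that
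$$x\in\operatorname{int}\mathcal X,\quad\operatorname{dist}(x,K_L)\le\eta,\quad g\in\partial f(x)\quad\Longrightarrow\quad\|g\|\le L'.\tag{12}$$

**Lemma 4.1.** *Consider a gliding sequence with $g_s\in\partial f(x_s)$ and $x_t\in K_L$. Put $h_s=\alpha_s\beta_s$ and define*
$$p_t=x_t,\qquad p_{s+1}=\operatorname*{argmin}_p\Big\{f(p)+\frac{\|p-p_s\|^2}{2h_s}\Big\}.$$
*Then, for all $s\ge t$, we have $p_s\in K_L$ and*
$$\|x_{s+1}-p_{s+1}\|^2\le\|x_s-p_s\|^2+\beta_s\|v_s\|^2+2\beta_s\langle\alpha_sg_s-v_s,\ x_s-p_{s+1}\rangle.\tag{13}$$

*Proof.* The vector $\xi'=(p_s-p_{s+1})/h_s$ belongs to $\partial f(p_{s+1})$. For any $\xi\in\partial f(p_s)$, monotonicity gives $\langle\xi-\xi',\xi'\rangle\ge0$, so $\|\xi'\|\le\|\xi\|$. This proves the first claim by induction.

Monotonicity also gives $\langle g_s-\xi',x_s-p_{s+1}\rangle\ge0$. Hence
$$\|x_s-p_{s+1}\|^2-2h_s\langle g_s,x_s-p_{s+1}\rangle\le\|x_s-p_{s+1}-h_s\xi'\|^2=\|x_s-p_s\|^2 .$$
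Combining this with (6) at $y=p_{s+1}$ proves (13). ∎

**Theorem 4.1** (Self-stabilization). *Suppose that (A1) and (A2) hold, and let $x_1\in\operatorname{int}\mathcal X$.*

*(1) If $\alpha_s\min\{1,\|g_s\|\}\to0$, then $\sup_s\|g_s\|<\infty$.*

*(2) There are $\bar\alpha>0$ and $G<\infty$, depending only on $f$, $\mathcal X$ and $c$, with the following property. If $\alpha_s\le\bar\alpha$ for all $s\ge S$, and $\sum_{s=S}^{t_0}\alpha_s>\Lambda/L_0$, then $\|g_s\|\le G$ for all $s\ge t_0$.*

*Proof.* Fix $L\ge L_0$, take $\eta$ and $L'$ from (12), and put $\theta=\min\{r,\eta^2/(3\kappa D)\}$.

**Claim:** If $\|g_t\|\le L$, and $\alpha_s\min\{\|g_s\|,L'\}\le\theta$ for all $s\ge t$, then $\|g_s\|\le L'$ for all $s\ge t$.

Suppose not, and let $t'>t$ be the first index with $\|g_{t'}\|>L'$. By increasing $t$, we may assume that $\|g_s\|>L$ for $t<s<t'$. These steps are $\delta_0$-normal with error zero. Also $\|v_s\|\le\theta$ for $t\le s<t'$. Summing (8) with the ball $B(u,r)$ gives
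$$\sum_{t<s<t'}\beta_s\|v_s\|\le2\kappa D .$$
The last term of (13) vanishes because $v_s=\alpha_sg_s$. Therefore
$$\operatorname{dist}(x_{t'},K_L)^2\le\sum_{t\le s<t'}\beta_s\|v_s\|^2\le\theta(\theta+2\kappa D)\le\eta^2 .$$
This contradicts (12) and proves the claim.

For part (1), Theorem 3.1(2) provides $L\ge L_0$ such that $\|g_t\|\le L$ for infinitely many $t$. The step size condition of the claim holds from some index on, so the claim applies.

For part (2), take $L=L_0$, $G=L'$ and $\bar\alpha=\theta/L'$. Then $\alpha_sL_0\le r$ for $s\ge S$. Theorem 3.1(1) gives $t\in[S,t_0]$ with $\|g_t\|\le L_0$, and the claim applies again. ∎

**Corollary 4.1** (Rates without growth conditions). *Suppose that (A1) and (A2) hold. The following statements hold from every interior initial point.*

*(1) Rule (1), with any $\lambda>0$, and rule (2) give $f(\bar x_t)-f^*=\mathcal O(1/\sqrt t)$.*

*(2) If $f$ is $\mu$-strongly convex, rule (3) gives $f(\bar x_t)-f^*=\mathcal O(1/t)$.*

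*(3) Any step sizes with $\alpha_s\to0$ and $\sum_s\alpha_s=\infty$ give $f(x_s)\to f^*$.*

*Proof.* In each case, either $\alpha_s\to0$ or $\alpha_s\|g_s\|\le R/\sqrt s$. So $\Gamma=\sup_s\|g_s\|$ is finite, and the first two parts follow from the bounds (1)–(3).

For the last part, let $d_s$ be the distance from $x_s$ to the solution set. By (6),
$$d_{s+1}^2\le d_s^2-\alpha_s\beta_s\big(2(f(x_s)-f^*)-\alpha_s\Gamma^2\big).$$
Fix $\varepsilon>0$. By lower semicontinuity and compactness, $f(x_s)-f^*$ has a positive lower bound over the indices with $d_s\ge\varepsilon$. At all late indices of this kind, $d_s^2$ decreases by at least a fixed multiple of $\alpha_s$. So $d_s<\varepsilon$ infinitely often. Since $d_{s+1}\le d_s+\alpha_s\Gamma$, it follows that $\limsup_s d_s\le\varepsilon$. Finally, $f(x_s)-f^*\le\Gamma d_s\to0$. ∎

**Remark 4.1.** The constants in Corollary 4.1 depend on the run, as they must, since $f(x_1)$ may be arbitrarily large. For rules (1) and (3), Theorem 4.1(2) gives a time $t_0$ and a bound $G$ that are valid for all initial points at once.

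## 5 Stochastic Subgradient Gliding Method

Let $f=\frac1m\sum_{i=1}^mf_i$, where each $f_i$ is closed and convex, finite on $\operatorname{int}\mathcal X$, and infinite outside $\mathcal X$. Let $g_s^i\in\partial f_i(x_s)$ be determined by the past, and put $g_s=\frac1m\sum_ig_s^i$. Stochastic SGM uses $v_s=\alpha_s\tilde g_s$, where
$$\tilde g_s=g_s^{i_s}+\zeta_s .$$
Given the past, the index $i_s$ is uniform, and the noise $\zeta_s$ has mean zero and satisfies $\|\zeta_s\|\le\sigma$. Both step size sequences are deterministic. The variance of $\tilde g_s$ may blow up arbitrarily fast at the boundary.

**Theorem 5.1.** *Suppose that (A1) and (A2) hold, $\sum_s\alpha_s=\infty$ and $\alpha_s\log s\to0$. There is a deterministic constant $G$, independent of $x_1$, such that almost surely $\max\{\|g_s\|,\|\tilde g_s\|\}\le G$ for all sufficiently large $s$.*

*Proof.* Apply Lemma 3.1 to each $f_i$ and use the bound on the noise. This gives $M>0$ such that each $g\in\{g_s^1,\dots,g_s^m,\tilde g_s\}$ satisfies
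$$\langle g,y-x_s\rangle\le\delta_0\|g\|+M\qquad(y\in\mathcal X).\tag{14}$$
Maximizing over $B(u,r)$ gives $\frac r2\|g_s^i\|\le\langle g_s^i,x_s-u\rangle+M$. Summing over $i$, we obtain
$$\|\tilde g_s\|\le\sigma+\frac{2m}r\big(D\|g_s\|+M\big).\tag{15}$$

Put $T=\delta_0^2/M$ and $L=\sigma+4m\Lambda/T$. Take $\eta$ and $L'$ from (12), and set $G=\sigma+\frac{2m}r(DL'+M)\ge L'$. By (15), it suffices to show that $\|g_s\|\le L'$ for all large $s$.

Let $I_t$ be the longest interval starting at $t$ with $\sum_{s\in I_t}\alpha_s\le T$. By (14), every step is $\delta_0$-normal with error $\alpha_sM$. So (9) holds on $I_t$ for every realization. Write $\hat\alpha_t=\sup_{s\ge t}\alpha_s=o(1/\log t)$. We consider only $t$ so large that $\hat\alpha_t\le\min\{T/2,r/L\}$. Then $\sum_{s\in I_t}\alpha_s\ge T/2$.

*Return.* Let $\mathcal A_t$ be the event that $\|g_s\|>L$ for all $s\in I_t$. Let $\chi_s$ indicate that $i_s$ is the first index maximizing $\|g_s^i\|$. Its conditional mean is $1/m$. On $\mathcal A_t$, if $s\in I_t$ and $\chi_s=1$, then $\|\tilde g_s\|\ge L-\sigma$. Hence (9) implies
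$$\sum_{s\in I_t}\alpha_s\chi_s\le\frac{\Lambda}{L-\sigma}=\frac T{4m}.$$
The conditional means of the summands add up to at least $T/(2m)$, and $\sum_{s\in I_t}\alpha_s^2\le T\hat\alpha_t$. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal A_t)\le e^{-c_1/\hat\alpha_t}$ for a constant $c_1>0$.

*No escape.* Let $\mathcal B_t$ be the event that $\|g_t\|\le L$ and $\|g_s\|>L'$ for some $s\in I_{t+1}$. Condition on a past with $\|g_t\|\le L$, and start the proximal sequence of Lemma 4.1 at $x_t$. Let $t'\le\infty$ be the first index after $t$ with $\|g_{t'}\|>L'$. The variables
$$Y_s=2\alpha_s\beta_s\langle g_s-\tilde g_s,\ x_s-p_{s+1}\rangle\,\mathbf 1\{s<t'\}$$
are martingale differences with $|Y_s|\le4GD\alpha_s$.

The interval $J=\{t\}\cup I_{t+1}$ satisfies $\sum_{s\in J}\alpha_s^2\le2T\hat\alpha_t$. On $\mathcal B_t$, relations (12) and (13) give
$$\eta^2<\|x_{t'}-p_{t'}\|^2\le2G^2T\hat\alpha_t+\sum_{s\in J}Y_s .$$
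For large $t$, the Azuma–Hoeffding inequality gives $\mathbb P(\mathcal B_t)\le e^{-c_2/\hat\alpha_t}$ for a constant $c_2>0$.

Both probability bounds are summable. So almost surely only finitely many of the events $\mathcal A_t$ and $\mathcal B_t$ occur. In particular, $\|g_t\|\le L$ infinitely often.

Take a large $s$ with $\|g_s\|>L$, and let $t<s$ be the last earlier index with $\|g_t\|\le L$. Since $\mathcal A_{t+1}$ fails, $s\in I_{t+1}$. Since $\mathcal B_t$ fails, $\|g_s\|\le L'$. ∎

**Corollary 5.1.** *Suppose that (A1) and (A2) hold. For stochastic SGM with rule (1), the sequence $\sqrt t\,(f(\bar x_t)-f^*)$ is bounded in probability. If $f$ is $\mu$-strongly convex and rule (3) is used, then $t\,(f(\bar x_t)-f^*)$ is bounded in probability.*

*Proof.* Fix $\varepsilon>0$. By Theorem 5.1, there is $H$ such that $N=\inf\{s:\|g_s\|>H\}$ is finite with probability at most $\varepsilon$. By (15), $\|\tilde g_s\|$ has a deterministic bound for $s<N$.

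Put $h_s=\alpha_s\beta_s$, and take $\mu=0$ in the convex case. From (6),
$$f(x_s)-f^*\le\Big(\frac1{2h_s}-\frac\mu2\Big)\|x_s-x^*\|^2-\frac{\|x_{s+1}-x^*\|^2}{2h_s}+\frac{\alpha_s}2\|\tilde g_s\|^2+\langle g_s-\tilde g_s,x_s-x^*\rangle.\tag{16}$$
Multiply by $w_s$ and sum over $s\le\min\{t,N-1\}$. The last terms contribute zero in expectation. The distance terms sum to at most $D^2/(2\alpha_t)$ under rule (1), and to at most $0$ under rule (3). Hence
$$\mathbb E\sum_{s\le t}\mathbf 1\{s<N\}\,w_s\big(f(x_s)-f^*\big)$$
is $\mathcal O(\sqrt t)$ and $\mathcal O(t)$, respectively. The total weights are at least $ct$ and $t^2/2$. Markov's inequality, together with Jensen's inequality on the event $\{N=\infty\}$, finishes the proof. ∎

## 6 Discussions on the Dependence on Dimension

For fixed $c$ and $\kappa$ polynomial in $n$, Lemma 3.2 has $\delta/\tau=2^{-\mathcal O(n\log n)}$. An exponentially small ratio is unavoidable. In Theorem 2.2 we have $\langle g_s,y-x_s\rangle\le3n$ for all $y$ in the simplex. For $n<s\le2^{n-2}$, the gradient within the affine hull has norm $\Omega(2^n)$. These exponentially many steps are therefore $\mathcal O(n2^{-n})$-normal with error zero, and each has $\|v_s\|\ge\|z_{s+1}-x_s\|\ge\frac12$.

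For the same instance, our constants give a nearly matching iteration count. Here $\kappa=\mathcal O(n)$, and we may take $M(\delta)=n\log(Dn/\delta)+2n$. So $\Lambda\le L_0=2^{\mathcal O(n\log n)}$. Every point of $K_L$ has all coordinates at least $1/(3n+2L)$, so (12) holds with $1/\eta$ and $L'$ polynomial in $n$ and $L$. Theorem 4.1(2) then gives $t_0,G=2^{\mathcal O(n\log n)}$.

Summing (16) from $t_0$, with exact subgradients and weights $s$, yields
$$\sum_{s=t_0}^ts\,\big(f(x_s)-f^*\big)\le\frac{\mu t_0^2D^2}4+\frac{tG^2}{c\mu}.$$
Thus the weighted average started at $t_0$ has error at most 1 after $2^{\mathcal O(n\log n)}$ iterations, from every initial point. By Theorem 2.2, $2^{n-2}$ iterations are typically not enough.

**Open question:** The construction in Theorem 2.2 uses a gliding step size that does not depend on $n$. Does a version of Lemma 3.2 with polynomial constants hold when $\beta_s$ is of order $1/n$? We also do not know an exact description of the functions on which SGM is stable. Condition (A2) is sufficient and cannot in general be waived at even one point, but we do not claim that it is necessary.

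## 7 Conclusions

The gliding step was introduced to keep the iterates where subgradients exist. We have shown that it also controls the size of those subgradients. Under (A1), their norms never tend to infinity, whatever the convex objective and the step sizes. Under (A2) as well, they are bounded for vanishing step sizes, and the rates of [1] hold without any assumption on subgradient growth. In the worst case, these rates take effect only after exponentially many iterations in the dimension.
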